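# A Short Complexity Proof for the Analytic Center Cutting Plane Method with Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Ye's complexity theorem for the analytic center cutting plane algorithm with multiple cuts. The algorithm seeks a point of a convex subset of $[0,1]^m$ that contains a ball of radius $\epsilon<1/2$. Each iteration places between $1$ and $\eta$ cuts through an approximate analytic center. The proof uses the strong concavity of the potential on the whole polytope, which disposes of all the cuts of an iteration, and of the centering error, in one step. It shows that at most $2\eta m^2\epsilon^{-2}\log(\eta/\epsilon^2)$ cuts are generated. This saves a factor $\eta$ in Ye's bound for the same algorithm and does not need his hypothesis $\eta\le m$. We also recover, in a sharper form, his bound on the number of Newton steps when the centers are computed by primal potential reduction.

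**Keywords:** Convex feasibility, analytic center, multiple cuts, strong concavity, potential reduction.

**AMS subject classification:** 90C25, 90C51, 90C60.

## 1 Introduction

Let $m\ge2$, and let $\Gamma\subset[0,1]^m$ be a convex set containing a closed ball of radius $\epsilon$, where $0<\epsilon<\frac12$. We wish to find a point of $\Gamma$ with the help of an oracle. Given $\hat y$, the oracle either confirms that $\hat y\in\Gamma$ or returns between $1$ and $\eta$ unit vectors $a$, each satisfying $a^Ty\le a^T\hat y$ for all $y\in\Gamma$. These inequalities are the cuts. The analytic center cutting plane algorithm intersects the cube with all cuts received so far and submits an approximate analytic center of this polytope as its next query.

The case $\eta=1$ was analyzed by Goffin, Luo and Ye [2], building on Nesterov [8]; see [1] for an exposition. Ye [10, Theorem 3.1] proved that, for $\eta\le m$, the algorithm has stopped by the time the total number $n$ of cuts satisfies

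$$\frac{\epsilon^2}{(\eta+1)^2}\ \ge\ \frac{\frac m2+\frac{18m^2}{15}\log\left(1+\frac n{8m^2}\right)}{2m+n}.\tag{1.1}$$

Thus $O^*(\eta^2m^2/\epsilon^2)$ cuts suffice, where $O^*$ suppresses logarithmic factors. He obtained the same order for the number of Newton steps. Goffin and Vial [3] later gave a better recentering direction, with the same order for the number of cuts. Bounds linear in $\eta$ have been given for related algorithms: by Luo [6], who uses weighted centers, and by Toh, Zhao and Sun [9] for semidefinite feasibility problems.

We prove that in Ye's algorithm, for every $\eta\ge1$, the total number of cuts always obeys

$$(2m+n)\,\epsilon^2\ \le\ \frac m2+\eta m^2\log_2\left(1+\frac n{8m^2}\right).\tag{1.2}$$

No $n$ satisfies both (1.1) and (1.2), so Ye's theorem follows with its constants.

We retain from [2, 8, 10] the max-potential, its lower bound, the matrices $B^k$, and the comparison of their determinant with their trace. The difference is in the role of $B^k$. The proof in [10] works in the Hessian norm at the exact center. It solves a nonconvex maximization problem over a simplex, passes to approximate centers by proximity estimates from other papers, and then brings in $B^k$ through one rank-one update per cut. We use $B^k$ from the outset as a modulus of strong concavity, and none of these three steps is needed. A similar pairing of a global quadratic bound with a determinant estimate is familiar from online optimization [4].

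Section 2 proves the reduction of the max-potential and describes the algorithm. Section 3 deduces (1.2), which completes the proof of the main theorem. Section 4 counts the Newton steps. None of the proofs relies on a result from the references.

## 2 Reduction of the max-potential

We write $e$ for the all-one vector, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $\preceq$ for the positive semidefinite order. We use the scalar inequalities

$$\log u\le u-1\quad(u>0),\qquad\qquad \log(1+u)\ge u-u^2\quad(u\ge-\tfrac23).\tag{2.1}$$

In the second, the difference of the two sides has derivative $u(1+2u)/(1+u)$. It therefore suffices to check $u=0$ and $u=-\frac23$, where the difference is $0$ and $\frac{10}9-\log3>0$.

Consider a bounded polyhedron with nonempty interior,

$$\Omega=\{y\in\mathbb R^m:\ s(y):=c-A^Ty\ge0\},$$

where $A$ has nonzero columns $a_1,\dots,a_N$. Its potential and max-potential are

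$$F(y)=\sum_{j=1}^N\log s_j(y),\qquad P(\Omega)=\max_{y\in\operatorname{int}\Omega}F(y).$$

As in the algorithm of [10], we call $(x,\hat y)$ an *approximate center pair* if

$$s(\hat y)>0,\quad x>0,\quad Ax=0,\quad c^Tx=N,\quad \|Xs(\hat y)-e\|\le\tfrac14 .$$

Fix such a pair, and a positive definite matrix $B$ such that $-\nabla^2F\succeq B$ everywhere in $\operatorname{int}\Omega$.

**Lemma 2.1** *We have*

$$P(\Omega)\le-\sum_{j=1}^N\log x_j\le F(\hat y)+\tfrac1{16},\tag{2.2}$$

*and, for every $z\in\operatorname{int}\Omega$,*

$$F(z)\le P(\Omega)+\tfrac1{16}-\tfrac14(\hat y-z)^TB(\hat y-z).\tag{2.3}$$

**Proof.** Since $Ax=0$, we have $\sum_j(x_js_j(z)-1)=c^Tx-N=0$ for every $z$. Hence (2.1) gives $\sum_j\log(x_js_j(z))\le0$ for all interior $z$, and

$$\sum_j\log(x_js_j(\hat y))\ge-\|Xs(\hat y)-e\|^2\ge-\tfrac1{16}.$$

This proves (2.2), which is a standard duality estimate.

The function $F(y)+\frac12y^TBy$ is concave. Comparing its values at $\hat y$, at $z$ and at their midpoint, we get

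$$F(z)+F(\hat y)+\tfrac14(\hat y-z)^TB(\hat y-z)\le2F\left(\tfrac{\hat y+z}2\right)\le2P(\Omega).$$

Now (2.3) follows from $F(\hat y)\ge P(\Omega)-\frac1{16}$. $\square$

Place $\eta\ge1$ cuts through $\hat y$, with nonzero normals $a_j$, $j\in J=\{N+1,\dots,N+\eta\}$. Suppose that

$$\Omega^+=\{y\in\Omega:\ a_j^Ty\le a_j^T\hat y,\ j\in J\}$$

has nonempty interior.

**Theorem 2.1** *If $\sum_{j\in J}a_ja_j^T\preceq\lambda B$, then*

$$P(\Omega^+)\le P(\Omega)+\frac\eta2\log\lambda .$$

**Proof.** Let $z\in\operatorname{int}\Omega^+$ and $d=\hat y-z$. The new slacks at $z$ are the numbers $a_j^Td$. By $\log u\le u-1$,

$$\sum_{j\in J}\log(a_j^Td)=\frac\eta2\log(2\lambda)+\frac12\sum_{j\in J}\log\frac{(a_j^Td)^2}{2\lambda}\ \le\ \frac\eta2\log(2\lambda)+\frac14d^TBd-\frac\eta2 .$$

Add this to (2.3). The quadratic terms cancel, so the potential of $\Omega^+$ at $z$ is at most

$$P(\Omega)+\frac\eta2\log\lambda+\frac1{16}-\frac\eta2(1-\log2).$$

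The result follows because $1-\log2>\frac18$. $\square$

We apply the theorem to the following algorithm, which is that of [10].

**The analytic center cutting plane algorithm:**

- **Step 0:** Describe $\Omega^0=[0,1]^m$ by $A^0=(I,-I)$ and $c^0=\binom e0$. Set $y^0=\frac12e$, $x^0=2e$ and $k=0$.
- **Step 1:** Query the oracle at $y^k$, and stop if $y^k\in\Gamma$. Otherwise receive unit vectors $a_j$, $j\in J_k$, where $1\le\eta(k):=|J_k|\le\eta$. Append the inequalities $a_j^Ty\le a_j^Ty^k$ to obtain $\Omega^{k+1}$, with data $A^{k+1},c^{k+1}$.
- **Step 2:** Find an approximate center pair $(x^{k+1},y^{k+1})$ of $\Omega^{k+1}$. Increase $k$ by one and go to Step 1.

The polytope $\Omega^k$ has $n(k)=\sum_{i<k}\eta(i)$ cuts and $N(k)=2m+n(k)$ inequalities in all. It contains $\Gamma$, so its interior is nonempty. We denote its potential by $F^k$.

## 3 Bound on the number of cuts

In this section Step 2 may be carried out by any method. Following [2, 10], put

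$$B^0=8I,\qquad B^{k+1}=B^k+\frac1m\sum_{j\in J_k}a_ja_j^T .$$

We measure all the cuts of iteration $k$ together, by the numbers

$$q_k=\frac{\det B^{k+1}}{\det B^k}-1>0,\qquad\lambda_k=m\min\{q_k,1\}.$$

Below, $K$ is any index for which the algorithm generates $\Omega^K$, and $0\le k<K$.

**Lemma 3.1** *The following hold.*

*(i) $-\nabla^2F^k\succeq B^k$ on $\operatorname{int}\Omega^k$.*

*(ii) $\sum_{j\in J_k}a_ja_j^T\preceq mq_kB^k$.*

*(iii) $P(\Omega^{k+1})\le P(\Omega^k)+\frac{\eta(k)}2\log\lambda_k$.*

**Proof.** (i) We have $-\nabla^2F^k(y)=\sum_ja_ja_j^T/s_j(y)^2$. The faces of the cube contribute a diagonal matrix with entries $y_i^{-2}+(1-y_i)^{-2}\ge8$. Every cut has a unit normal and passes through a point of the cube, so its slack is at most the diameter $\sqrt m$.

(ii) Let $\mu_i\ge0$ be the eigenvalues of $(B^k)^{-1/2}(B^{k+1}-B^k)(B^k)^{-1/2}$. Then $1+q_k=\prod_i(1+\mu_i)\ge1+\max_i\mu_i$. Hence $B^{k+1}-B^k\preceq q_kB^k$.

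(iii) If $q_k\le1$, apply Theorem 2.1, using (i) and (ii). Otherwise $\lambda_k=m$, and the claim holds because each new slack is at most $\sqrt m$. $\square$

To sum over the iterations, define

$$T(n)=\frac1{\epsilon^2}\left[\frac m2+\eta m^2\log_2\left(1+\frac n{8m^2}\right)\right].$$

**Lemma 3.2** *We have*

$$P(\Omega^0)-P(\Omega^K)+\sum_{k<K}\frac{\eta(k)}2\log\lambda_k\ \le\ \frac{T(n(K))-N(K)}2.\tag{3.1}$$

**Proof.** We have $\operatorname{trace}B^K=8m+n(K)/m$. The arithmetic-geometric mean inequality therefore gives $\det B^K\le(8+n(K)/m^2)^m$. Since $\min\{q,1\}\le\log_2(1+q)$ for $q\ge0$,

$$\sum_{k<K}\lambda_k\le m\log_2\frac{\det B^K}{\det B^0}\le m^2\log_2\left(1+\frac{n(K)}{8m^2}\right).$$

Every slack is at least $\epsilon$ at the center of the ball contained in $\Gamma$, so $P(\Omega^K)\ge N(K)\log\epsilon$. Also $P(\Omega^0)=2m\log\frac12$. Thus twice the left side of (3.1) is at most

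$$2m\log\frac1{4\epsilon^2}+\sum_{k<K}\eta(k)\log\frac{\lambda_k}{\epsilon^2}.$$

By $\log u\le u-1$, this is at most

$$\frac1{\epsilon^2}\left[\frac m2+\eta\sum_{k<K}\lambda_k\right]-N(K)\ \le\ T(n(K))-N(K).\qquad\square$$

The function $T$ is increasing and concave, with $T(0)>2m$ and $T(n)=o(n)$. So the equation $2m+n=T(n)$ has a unique positive root $\bar n$. For $n\ge0$, inequality (1.2) is equivalent to $n\le\bar n$. We can now prove the main theorem.

**Theorem 3.1** *Let $\Gamma\subset[0,1]^m$, $m\ge2$, contain a ball of radius $\epsilon<\frac12$, and let each iteration add between $1$ and $\eta$ cuts. Then the total number $n$ of cuts always satisfies (1.2) and never satisfies (1.1). The algorithm stops at a point of $\Gamma$ after at most*

$$\bar n\le\frac{2\eta m^2}{\epsilon^2}\log\frac\eta{\epsilon^2}$$

*cuts.*

**Proof.** By Lemma 3.1(iii), the left side of (3.1) is nonnegative. Hence $N(K)\le T(n(K))$, which is (1.2). Every unsuccessful query adds a cut, so the algorithm stops, having generated at most $\bar n$ cuts.

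The remaining claims are arithmetic. Since $\frac{18}{15}\log2>\frac45$ and $(\eta+1)^2>\eta(\eta+2)$, inequality (1.1) implies

$$2m+n\ge\tfrac45(\eta+2)\,T(n),\tag{3.2}$$

which contradicts (1.2).

To estimate $\bar n$, put $t=\bar n/(8m^2)$ and $\kappa=\eta/\epsilon^2>4$. The equation for $\bar n$, together with $\log\frac{1+t}\kappa\le\frac{1+t}\kappa-1$, gives

$$8t\le\tfrac14\kappa+\tfrac32\kappa\log(1+t)\le\tfrac14\kappa+\tfrac32(\kappa\log\kappa+1+t-\kappa)\le\tfrac32(\kappa\log\kappa+t).$$

Therefore $8t\le2\kappa\log\kappa$. $\square$

## 4 Bound on the number of Newton steps

We now implement Step 2 by primal potential reduction, from the starting point used in [10]. The constructions in this section are known, and we include their verification. Lemma 3.2 then does the summation, so the second determinant argument of [10, Lemma 4.1] is not needed.

For a polytope $\Omega$ as in Section 2, and $x>0$ with $Ax=0$, let

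$$\phi(x)=N\log\frac{c^Tx}N-\sum_{j=1}^N\log x_j .$$

This is well defined, since $c^Tx=x^Ts(z)>0$ for any interior $z$, and it is unchanged when $x$ is scaled. The first inequality of (2.2) used only $x>0$, $Ax=0$ and $c^Tx=N$. Hence $\phi(x)\ge P(\Omega)$.

The centering procedure repeats the following damped Newton step, of the kind introduced by Karmarkar [5]. Scale $x$ so that $c^Tx=N$. Find the $y\in\mathbb R^m$ that minimizes $\|Xs(y)-e\|$, and put $p=Xs(y)-e$. If $\|p\|\le\frac14$, then $(x,y)$ is an approximate center pair, and the procedure returns it. Otherwise replace $x$ by

$$x^+=X(e-u),\qquad u=\frac p{8\|p\|}.$$

**Lemma 4.1** *We have $x^+>0$, $Ax^+=0$ and $\phi(x^+)\le\phi(x)-\frac1{64}$.*

**Proof.** Positivity follows from $\|u\|=\frac18$. The normal equations for $y$ read $AXp=0$, so $Ax^+=0$. Moreover $e^Tp=x^Ts(y)-N=0$, and hence

$$c^Tx^+=s(y)^Tx^+=(e+p)^T(e-u)=N-\tfrac18\|p\|.$$

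By (2.1),

$$\phi(x^+)-\phi(x)\le-\tfrac18\|p\|+e^Tu+\|u\|^2\le-\tfrac1{32}+\tfrac1{64}.\qquad\square$$

The starting point for $\Omega^{k+1}$ is Ye's multiple-cut version of a construction of Mitchell and Todd [7]. Write $A=A^k$, $x=x^k$, $s=c^k-A^Ty^k$ and $v=Xs$, and let

$$a=\sum_{j\in J_k}a_j,\qquad M=AXS^{-1}A^T.$$

We have $a\ne0$, because $a^T(y^k-z)>0$ for $z\in\operatorname{int}\Omega^{k+1}$. Since $v\ge\frac34e$, Lemma 3.1(i) gives $M\succeq\frac34AS^{-2}A^T\succeq\frac34B^k$. Define

$$r=\sqrt{a^TM^{-1}a},\qquad w=\frac1{2r}S^{-1}A^TM^{-1}a,\qquad\hat x=\begin{pmatrix}X(e-w)\\ \frac1{2r}e\end{pmatrix}\in\mathbb R^{N(k+1)}.$$

Let $\phi^{k+1}$ denote the function $\phi$ for $\Omega^{k+1}$.

**Lemma 4.2** *We have $\hat x>0$, $A^{k+1}\hat x=0$ and*

$$\phi^{k+1}(\hat x)\le P(\Omega^k)+\frac{\eta(k)}2\left(\log\lambda_k+1+2\log\eta\right).$$

**Proof.** The definitions and $Ax=0$ give

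$$AXw=\frac a{2r},\qquad\sum_jv_jw_j^2=\frac14,\qquad v^Tw=0.$$

The first identity shows that $A^{k+1}\hat x=0$. The second gives $\|w\|^2\le\frac13$, so $|w_j|<\frac23$ and $\hat x>0$. The third, with (2.1), gives

$$-\sum_j\log(1-w_j)\le(e-v)^Tw+\|w\|^2\le\frac1{4\sqrt3}+\frac13<\frac12 .$$

The new slacks vanish at $y^k$, so $(c^{k+1})^T\hat x=v^T(e-w)=N(k)$. The first term of $\phi^{k+1}(\hat x)$ is therefore $N(k+1)\log\frac{N(k)}{N(k+1)}\le-\eta(k)$. By (2.2), $-\sum_j\log x_j\le P(\Omega^k)+\frac1{16}$. Altogether,

$$\phi^{k+1}(\hat x)\le P(\Omega^k)+\frac9{16}-\eta(k)+\frac{\eta(k)}2\log(4r^2).$$

For $j\in J_k$, the number $a_j^T(B^k)^{-1}a_j$ is at most $mq_k$ by Lemma 3.1(ii), and at most $\frac18$ because $B^k\succeq8I$. Hence it is at most $\lambda_k$. The triangle inequality now gives

$$4r^2\le\tfrac{16}3a^T(B^k)^{-1}a\le\tfrac{16}3\eta^2\lambda_k .$$

The lemma follows from $\eta(k)\ge1$ and $\frac9{16}-1+\frac12\log\frac{16}3<\frac12$. $\square$

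**Theorem 4.1** *Under the hypotheses of Theorem 3.1, let Step 2 be performed by the centering procedure above, started at $\hat x$. Then the total number of Newton steps is at most*

$$32(1+2\log\eta)\,\bar n=O^*\left(\frac{\eta m^2}{\epsilon^2}\right).$$

*In particular, it is at most $32n^*$ for every $n^*\ge0$ that satisfies (1.1).*

**Proof.** Let $\Omega^K$ be the last polytope generated, and let $n=n(K)\le\bar n$. Let $\mathcal N(k)$ be the number of Newton steps in iteration $k$. By Lemma 4.1,

$$\tfrac1{64}\,\mathcal N(k)\le\phi^{k+1}(\hat x)-P(\Omega^{k+1}).$$

Summing over $k$ and applying Lemmas 4.2 and 3.2, we obtain

$$\frac1{64}\sum_{k<K}\mathcal N(k)\le\frac{T(n)-2m-n}2+\frac n2(1+2\log\eta)\le\frac{\bar n}2(1+2\log\eta),$$

since $T(n)-2m\le T(\bar n)-2m=\bar n$.

If $n^*$ satisfies (1.1), then $n^*>\bar n$. By (3.2) and the monotonicity of $T$,

$$2m+n^*\ge\tfrac45(\eta+2)(2m+\bar n).$$

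Since $\log\eta\le\frac25\eta$, it follows that $n^*\ge\frac45(\eta+2)\bar n\ge(1+2\log\eta)\bar n$. $\square$

The last assertion recovers Theorem 4.1 of [10], whose statement suppresses the absolute constant coming from the decrease of $\phi$ in one step. Each call of the centering procedure also solves one final least-squares problem, the one that passes the stopping test. Counting these as well adds at most $\bar n$ to the total.
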